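# Compressing Weight Matrices to the Limit Set by Their Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrices of large language models have decaying singular values, and decompositions $\mathbf W\approx\mathbf Q+\mathbf{LR}$ are designed to turn this decay into memory savings. This work determines how large the savings can be, and when such a decomposition obtains all of them. For every spectrum, aspect ratio and bit budget, the least Frobenius error that *any* compression scheme can guarantee is shown to equal an explicit determinantal expression, up to a vanishing term. A polynomial-time algorithm, SPIRE, comes within any fixed $\epsilon$ of this error on every matrix. For square matrices at high rate, the saving equals the free entropy deficit of the spectrum, provided the deficit is finite. With Gaussian codebooks and optimal rank, scales and bit allocation, $\mathbf Q+\mathbf{LR}$ obtains the whole saving if and only if the symmetrized singular value law is freely infinitely divisible.

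## 1 Introduction

Post-training compression replaces each weight matrix of a model by a short description. CALDERA [1] uses a coarsely quantized backbone $\mathbf Q$ together with quantized low-rank factors $\mathbf L,\mathbf R$, on the grounds that the spectrum of $\mathbf W$ decays. Its error bound, however, is governed by the quantization noise and does not say what this decay is worth. Three questions remain.

1. Given the singular values of a matrix and a number of bits, what is the smallest achievable error?
2. Can this error be reached efficiently?
3. Does the format $\mathbf Q+\mathbf{LR}$ reach it?

The first question asks for an Eckart–Young theorem in which bits take the place of rank. An answer up to constant factors does not settle it. Such an answer leaves a constant number of bits per weight undetermined, whereas a hundredfold geometric decay turns out to be worth about half a bit (§5).

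Thm. 4.1 answers the first two questions at every rate, with no assumption on the spectrum. Thm. 4.2 answers the third for square matrices at high rate. The reason for its answer is that $\mathbf Q+\mathbf{LR}$ is a Lévy–Khintchine decomposition in the sense of free probability: the backbone is the Gaussian part, and the rank-one terms are the jumps.

### 1.1 Significance and Related Works

**Low-Precision and Low-Rank Formats**: Error upper bounds for quantized factors are given in [1, 2]. Zhang and Saab [3] prove lower bounds for $\mathbf Q+\mathbf{LR}$ and match them, up to constants and mild factors, for structured calibration data; see also [4]. WaterSIC [5] comes within about a quarter bit of the high-rate limit for i.i.d. Gaussian weights. These works do not determine the limit for a prescribed spectrum of $\mathbf W$.

**Metric Entropy**: Covering numbers of Grassmannians and Schatten balls are known up to constant factors in the radius [6, 7], with sharper results for subspaces of fixed dimension [8]. Voiculescu's free entropy [9] measures thin neighborhoods of a spectrum, and Thm. 4.2(i) is a short consequence of that theory. The main contributions here are Thm. 4.1 and Thm. 4.2(ii)–(iii).

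**Spherical Integrals**: Their limits were found in [10–12] and applied to denoising in [13, 14]. The use of their Laplace equation goes back to Matytsin [10], and the factor of two between the real and complex cases appears in [11, 12, 15]. This work develops a version of that correspondence that is uniform over all spectra and aspect ratios, and accurate enough locally to drive an algorithm.

**Coding by Simulation and Free Probability**: The random walk below is a form of Eldan's stochastic localization [16]. Sending the index of an accepted sample comes from [17], and doing so along a diffusion comes from [18]. Matrix models of freely infinitely divisible laws built from rank-one jumps appear in Benaych-Georges [19]. The transport argument of App. D follows Marton [20].

## 2 Problem Formulation

Transposing if necessary, let $n\le d$, and put $N=nd$. Matrices are normalized so that $\|\mathbf W\|^2=N$ in Frobenius norm. Let $\sigma(\mathbf W)$ list the singular values in decreasing order, and define
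$$\mathbb S=\{s\in\mathbb R^n: s_1\ge\dots\ge s_n\ge0,\ \|s\|^2=N\},\qquad \mathcal O(s)=\{\mathbf W\in\mathbb R^{n\times d}:\sigma(\mathbf W)=s\}.$$
A *code of rate $R$* is any set of at most $e^{NR}$ matrices, so it uses $R/\ln2$ bits per weight. The goal is to find the least distortion $\|\widehat{\mathbf W}-\mathbf W\|^2/N$ that such a code can guarantee on $\mathcal O(s)$.

The calibration-aware objective of [1] is proportional to $\|(\widehat{\mathbf W}-\mathbf W)\mathbf H^{1/2}\|^2$, where $\mathbf H\succ0$ is the Hessian. If the decoder knows $\mathbf H$, this is the same problem for $\mathbf W\mathbf H^{1/2}$. The codes constructed for Thm. 4.2 do not need $\mathbf H$ at the decoder.

The answer involves the function
$$J(a,t)=c_{n,d}\,\frac{\det[\mathcal I(a_it_j)]_{i,j\le n}}{\prod_{i<j}(a_i^2-a_j^2)(t_i^2-t_j^2)},\qquad \mathcal I(x)=\sum_{m\ge0}\frac{(x^2/4)^m}{m!\,(d-n+\frac12)_m}.$$
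Here $(\cdot)_m$ is the rising factorial, $J$ is extended by continuity, and $c_{n,d}$ makes $J(0,t)=1$. For $s,t\in\mathbb S$, set
$$\varphi_{s,t}(\beta)=\frac{\ln J(2\beta s,t)}{2N},\qquad \rho(s,t,R)=\inf_{\beta>0}\frac{R+\varphi_{s,t}(\beta)}{\beta},$$
$$\boxed{\,D^*(s,R)=1-\max_{t\in\mathbb S}\rho(s,t,R)^2.\,}\tag{1}$$
The maximizer $t$ is the spectrum that the codewords should have, up to scale.

## 3 Proposed Algorithm: Spectral Walk with Index Replay

In SPIRE, the encoder and the decoder share a random table that does not depend on $\mathbf W$. The decoder uses it to simulate a random walk on matrices. The encoder tries short continuations of the walk and sends the index of one that makes progress toward $\mathbf W$.

**Potentials**: Given $t\in\mathbb S$ and a small $\lambda\in(0,1]$, let
$$u(\mathbf Z)=\tfrac12\ln J(2\sigma(\mathbf Z),t),\qquad v(\mathbf Z)=\min_{\mathbf P}\Big\{u(\mathbf P)+\frac{\|\mathbf Z-\mathbf P\|^2}{2\lambda}\Big\}.$$

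**Updating $\mathbf Z$**: One step moves $\mathbf Z$ to $\mathbf Z+\boldsymbol\xi$, where $\boldsymbol\xi$ has density proportional to
$$\exp\big(v(\mathbf Z+\boldsymbol\xi)-N\|\boldsymbol\xi\|^2/2\alpha\big).\tag{2}$$

**Measuring Progress**: The encoder tracks the score $F(\mathbf Z)=u(\beta\mathbf W+\mathbf Z)-v(\mathbf Z)$. A state is *terminal* if
$$\beta\langle\mathbf W,\nabla v(\mathbf Z)\rangle\ge F(\mathbf Z)-\lambda N.\tag{3}$$

**Parameters**: Given $R$ and $\epsilon\le\frac12$, put $B=\max\{1,R/\epsilon\}$. Then $\lambda$ is chosen small and $b$ large, both independently of the dimensions, and
$$\eta=\frac{\lambda}{2B},\qquad \alpha=\Big(\frac{\eta\lambda}{20}\Big)^2,\qquad \omega=\frac{\lambda\eta^2\alpha}{2000},\qquad \tau_{\max}=\Big\lceil\frac{2b+1}{\ln(1+\omega)}\Big\rceil.$$

> **Algorithm 1: SPIRE**$(\mathbf W,R,\epsilon)$
>
> 1. Set $s\leftarrow\sigma(\mathbf W)$. From an $\epsilon\sqrt N$-net of $\mathbb S$, pick $t$ maximizing $\rho(s,t,R)$ to within $\epsilon$. Write $\varphi=\varphi_{s,t}$.
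> 2. Take the largest $\beta\le B$ with $\beta\varphi'(\beta)-\varphi(\beta)\le(1-\epsilon)R$.
> 3. Set $\mathbf W\leftarrow\mathbf{UWV}^\top$, with Haar orthogonal $\mathbf U,\mathbf V$ from the table. Set $\mathbf Z\leftarrow\mathbf 0$.
> 4. While $\mathbf Z$ is not terminal, perform a *round*. Run Trial$(\mathbf Z)$ on fresh table entries $j=0,1,\dots$ until one succeeds. Record $(j,\tau)$ and set $\mathbf Z\leftarrow\mathbf Z_\tau$.
> 5. Record $t$, and record $\hat c=\max\{0,\langle\mathbf W,\nabla v(\mathbf Z)\rangle/N\}$ rounded down to a multiple of $\epsilon$.
>
> **Decoder**: Replay the recorded trials and return $\widehat{\mathbf W}=\hat c\,\mathbf U^\top\nabla v(\mathbf Z)\mathbf V$.

> **Algorithm 2: Trial**$(\mathbf Z_0)$
>
> 1. Generate $\mathbf Z_1,\mathbf Z_2,\dots$ by (2), and let $\Gamma_i=F(\mathbf Z_i)-F(\mathbf Z_0)$.
> 2. Stop at the first $\tau\ge1$ such that $\Gamma_\tau\ge b$, or $\mathbf Z_\tau$ is terminal, or $\tau=\tau_{\max}$.
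> 3. Succeed if $\Gamma_\tau\ge b$, or if $\mathbf Z_\tau$ is terminal and $\Gamma_\tau\ge-1$.

**Computational Complexity**: For fixed $R$ and $\epsilon$, the net has polynomial size and the encoder simulates $O(N)$ steps. Each step takes polynomially many real arithmetic operations (App. E).

## 4 Approximation Error Analysis

**Theorem 4.1 (Optimal error for a given spectrum).** *Fix $R,\epsilon>0$. There are $d_0,c>0$ such that the following hold for all $d\ge d_0$ and $1\le n\le d$.*

*(a) For every $s\in\mathbb S$ and every code of rate $R$, a uniformly random $\mathbf W\in\mathcal O(s)$ has distortion at least $D^*(s,R)-\epsilon$ from all codewords, with probability at least $1-e^{-cN}$.*

*(b) For every $\mathbf W$ with $\|\mathbf W\|^2=N$, SPIRE with suitable parameters runs in polynomial time. With probability at least $3/4$, it uses at most $NR/\ln 2$ bits and achieves*
$$\|\widehat{\mathbf W}-\mathbf W\|^2/N\le D^*(\sigma(\mathbf W),R)+\epsilon.$$
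*With $N^2$ independent tables, this guarantee holds for all such $\mathbf W$ simultaneously, with probability at least $1-2^{-N}$.*

Thus (1) gives the optimal covering radius of every orbit $\mathcal O(s)$. A single efficient code does as well as the best code designed separately for each spectrum.

For the third question, let $n=d\to\infty$. For a square matrix $\mathbf Z$, let $\mu_{\mathbf Z}$ be the uniform law on the $2n$ numbers $\pm\sigma_i(\mathbf Z)/\sqrt n$. Let $\mathbf W$ be uniform on $\mathcal O(s)$, where $s=s^{(n)}$ is such that $\mu_{\mathbf W}\to\mu$ in the Wasserstein distance $W_2$. Define the free entropy deficit
$$\mathrm{Sav}(\mu)=-\tfrac14-\iint\ln|x-y|\,d\mu(x)\,d\mu(y).$$
It is nonnegative, and it vanishes for the spectrum of a Gaussian matrix. Distortion now means $\|(\widehat{\mathbf W}-\mathbf W)\mathbf H^{1/2}\|^2/N$, where $\det\mathbf H=1$ and $K^{-1}\mathbf I\preceq\mathbf H\preceq K\mathbf I$ for a fixed $K$.

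A *$\mathbf Q+\mathbf{LR}$ code* fixes a rank $k\le n\ln n$ and scales $c_0,\dots,c_k\ge0$ with $\sum c_i^2\le2$. Its codewords are
$$c_0\mathbf Q+\sum_{i=1}^k c_i\,\mathbf l_i\mathbf r_i^\top.\tag{4}$$
Each of the $2k+1$ components has its own list of independent standard Gaussian candidates. The encoder divides its bits among the components as it likes, and searches the corresponding initial segments exhaustively. Describing the division takes $o(N)$ bits. Gaussian lists remove the shaping and packing losses of a particular quantizer, so this model isolates the effect of the format.

Let $R_{\rm opt}(D)$ be the least rate at which some code, possibly depending on $s$ and $\mathbf H$, achieves distortion $D$ with probability at least $\frac12$. Define $R_{\rm QLR}(D)$ in the same way for $\mathbf Q+\mathbf{LR}$ codes, with the probability taken over $\mathbf W$ and the lists.

**Theorem 4.2 (When $\mathbf Q+\mathbf{LR}$ is optimal).** *Suppose $\mathrm{Sav}(\mu)<\infty$, and let $R_0(D)=\frac12\ln\frac1D-\mathrm{Sav}(\mu)$. Write $o_D(1)$ for a term that vanishes as $D\to0$.*

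*(i) $R_0(D)\le\liminf_n R_{\rm opt}(D)\le\limsup_n R_{\rm opt}(D)\le R_0(D)+o_D(1)$.*

*(ii) If $\mu$ is freely infinitely divisible, then $\limsup_n R_{\rm QLR}(D)\le R_0(D)+o_D(1)$.*

*(iii) Otherwise, there is $\gamma>0$ such that $\liminf_n R_{\rm QLR}(D)\ge R_0(D)+\gamma$ for all sufficiently small $D$.*

Here $\mu$ is *freely infinitely divisible* if, for every $m$, it is an $m$-fold free convolution power $\mu_m^{\boxplus m}$.

### 4.1 Analysis Outline

The Laplace transform of the uniform law on $\mathcal O(t)$ is an eigenfunction of the Laplacian, but it has no determinantal formula over the reals. The computable function $e^u$ satisfies the same equation, except for a nonnegative error coming from only $n$ of the $N$ directions. Passing from $u$ to $v$ bounds that error by $n/\lambda=o(N)$ (Lemma B.1). A comparison argument and a union bound then give Thm. 4.1(a).

The same inequalities make $e^{(1+\lambda)F}$ a submartingale until the walk becomes terminal. Raising $F$ by $b$ therefore costs about $b$ nats (Lemma C.2). This controls one linear combination of message length and error. To control each separately, $\varphi$ must have no corners, which follows from log-concavity of heat kernels (Lemma B.3).

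For Thm. 4.2, all but an $e^{-\gamma N}$ fraction of the matrices (4) have nearly infinitely divisible spectra (Lemma D.3). For any other target spectrum, $\gamma N$ nats are wasted.

## 5 Numerical Examples

The following values are evaluations of $\mathrm{Sav}(\mu)/\ln 2$, not experiments. By Thm. 4.2(i), they bound the saving over the Gaussian rate $\frac12\log_2\frac1D$ at every distortion, and they are attained as $D\to0$.

| Singular values | Bits saved per weight | $\mathbf Q+\mathbf{LR}$ optimal as $D\to0$? |
|---|---|---|
| Those of a Gaussian matrix | $0$ | Yes |
| Linear decay to zero | $(\frac54-\ln2\sqrt3)/\ln2\approx0.011$ | No |
| Geometric decay by a factor of $100$ | $\approx0.49$ | No |
| Power law, $d\mu=\frac2\pi(1+x^2)^{-2}dx$ | $(1-\ln2)/\ln2\approx0.44$ | Yes |

The last law is freely infinitely divisible by [21]. For the two negative entries, put $1/Y=\int y(x^2+y^2)^{-1}d\mu(x)$. If $\mu$ is symmetric and freely infinitely divisible with variance one, Fact F.5(d) at $z=iy$ gives $y\ge Y-1/Y$. Hence $Y\le1+y$. A density that is continuous at zero must therefore be at least $1/\pi$ there, and both laws violate this.

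## 6 Conclusions

The optimal error of compressing a large matrix with given singular values was determined at every rate, and was shown to be attainable in polynomial time. For square matrices at high rate, the benefit of spectral decay is a single number that can be computed before any quantizer is run. A backbone with low-rank corrections collects all of this benefit exactly for the freely infinitely divisible spectra.

## A Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius, $\Delta$ is the Laplacian, and $\mathbf G$ has independent standard Gaussian entries. *Invariant* means unchanged by $\mathbf Z\mapsto\mathbf{UZV}^\top$ for orthogonal $\mathbf U,\mathbf V$. For $f:\mathbb R^n\to\mathbb R$, put
$$\mathcal Af(a)=(d-n)\sum_i\frac{\partial_if}{a_i}+\sum_{i<j}\Big(\frac{\partial_if-\partial_jf}{a_i-a_j}+\frac{\partial_if+\partial_jf}{a_i+a_j}\Big).$$
Cited results are collected in App. F.

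## B The Spectral Potentials

**Lemma B.1.** *The functions $u,v$ are smooth, convex, invariant, nonnegative and zero at $\mathbf 0$. Their gradients lie in $\operatorname{conv}\mathcal O(t)$, and so have norm at most $\sqrt N$. Moreover,*
$$u-\lambda N/2\le v\le u\le\langle\sigma(\cdot),t\rangle,\qquad \nabla^2v\preceq\mathbf I/\lambda,\qquad\Delta u\le2N.$$
*For all $\mathbf Z$ and $T>0$,*
$$\mathbb E e^{u(\mathbf Z+\sqrt T\mathbf G)}\ge e^{u(\mathbf Z)+TN/2},\qquad \mathbb E e^{v(\mathbf Z+\sqrt T\mathbf G)}\le e^{v(\mathbf Z)+T(N+n/\lambda)/2}.\tag{5}$$

*Proof.* Let $f(a)=\frac12\ln J(2a,t)$. By Facts F.1 and F.2, $u=f\circ\sigma$ is smooth, convex and even, and it vanishes at $\mathbf 0$. It is bounded above by $\langle\sigma(\cdot),t\rangle$, the support function of $\mathcal O(t)$. Convexity then places $\nabla u$ in $\operatorname{conv}\mathcal O(t)$.

Substituting $J(2a,t)=e^{2f(a)}$ in the equation of Fact F.1 gives
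$$\tfrac12\Delta f+\mathcal Af+\|\nabla f\|^2=N.\tag{6}$$
Consider a matrix with distinct positive singular values. There, $\|\nabla u\|=\|\nabla f\|$ and $\Delta u=\Delta f+\mathcal Af$. The term $\Delta f$ is the trace of $\nabla^2u$ on the span of the $n$ rank-one singular components, and $\mathcal Af$ is its trace on the orthogonal complement. Both are nonnegative, so
$$N\le\Delta u+\|\nabla u\|^2\le2N.$$

The minimizer $\mathbf P$ defining $v(\mathbf Z)$ solves $\mathbf Z=\mathbf P+\lambda\nabla u(\mathbf P)$, and this relation is a diffeomorphism. Hence
$$\nabla v(\mathbf Z)=\nabla u(\mathbf P),\qquad \nabla^2v(\mathbf Z)=\nabla^2u(\mathbf P)\big(\mathbf I+\lambda\nabla^2u(\mathbf P)\big)^{-1}.$$
This Hessian is at most $\mathbf I/\lambda$ and at most $\nabla^2u(\mathbf P)$. Use the first bound on the $n$ singular components of $\mathbf P$, and the second on their complement. By (6),
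$$\Delta v+\|\nabla v\|^2\le n/\lambda+\mathcal Af+\|\nabla f\|^2\le n/\lambda+N.$$
These inequalities extend to all matrices by continuity. The bounds $u-\lambda N/2\le v\le u$ hold because $u$ is $\sqrt N$-Lipschitz.

Finally, for $w\in\{u,v\}$, the derivative in $T$ of $\mathbb Ee^{w(\mathbf Z+\sqrt T\mathbf G)}$ is $\frac12\mathbb E[(\Delta w+\|\nabla w\|^2)e^w]$. Integrating the resulting differential inequalities gives (5). ∎

For $\mathbf W\in\mathcal O(s)$, one has $\varphi(\beta)=u(\beta\mathbf W)/N$. So $\varphi$ is convex, $\varphi(0)=0$, and $0\le\varphi'\le1$. It follows that $0\le\rho\le1$. By the symmetry of $J$, the function $\rho$ is $N^{-1/2}$-Lipschitz in each of $s$ and $t$.

**Lemma B.2 (Comparison).** *Fix $B'$, and let $\mathbf W$ be uniform on $\mathcal O(s)$. As $d\to\infty$, uniformly in $n$, $s$, $t$, $\beta\in[0,B']$ and $\mathbf Y\in\operatorname{conv}\mathcal O(t)$,*
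$$\ln\mathbb Ee^{\beta\langle\mathbf W,\mathbf Y\rangle}\le N\big(\varphi_{s,t}(\beta)+o(1)\big).$$

*Proof.* Call the left side $\Phi(\mathbf Y)$. It is convex, invariant and $B'\sqrt N$-Lipschitz. It therefore suffices to bound its constant value $\Phi_t$ on $\mathcal O(t)$. For $T\ge2$, define a function of $\mathbf y\in\mathbb R^{n\times d}$ by
$$q(\mathbf y)=(T/2\pi)^{N/2}\exp\big(v(T\mathbf y)-T\|\mathbf y\|^2/2-TN/2\big).$$
Apply the second inequality of (5) at $\beta\mathbf W$, substitute $T\mathbf y=\beta\mathbf W+\sqrt T\mathbf G$, and average over $\mathbf W$. Since $v\le u$, this gives
$$e^{N\varphi(\beta)}\ge e^{-nT/2\lambda-\beta^2N/2T}\int e^{\Phi(\mathbf y)}q(\mathbf y)\,d\mathbf y.$$
The first inequality of (5) at $\mathbf 0$ gives $\int q\ge e^{-\lambda N/2}$.

Put $r=\|\sigma(\mathbf y)-t\|$. The bound $v\le\langle\sigma(\cdot),t\rangle$ gives $q\le(T/2\pi)^{N/2}e^{-Tr^2/2}$. Also $r^2\ge\|\mathbf y\|^2/2-N$. Therefore
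$$\int_{r>\lambda\sqrt N}q\le T^{N/2}e^{N-(T/2-1)\lambda^2N}\le e^{-2N}$$
for a sufficiently large $T=T(\lambda)\ge1/\lambda$. At least half the mass of $q$ thus lies where $r\le\lambda\sqrt N$, and there $\Phi\ge\Phi_t-B'\lambda N$. Consequently,
$$\frac{\Phi_t}{N}\le\varphi(\beta)+B'\lambda+\frac\lambda2+\frac{B'^2}{2T}+\frac{T}{2\lambda d}+\frac{\ln2}N.$$
Neither $\Phi_t$ nor $\varphi$ depends on $\lambda$. Let $d\to\infty$ and then $\lambda\to0$. ∎

**Lemma B.3 (No corners).** *For $d\ge2$ and $|h|\le\beta/2$,*
$$\varphi(\beta+h)\le\varphi(\beta)+h\varphi'(\beta)+h^2/\beta^2+1/N.$$

*Proof.* By continuity, assume that $s$ and $t$ have distinct positive entries. Let $p=d-n$, $\psi(x)=x^p\mathcal I(x)$, and $A(a)=\det[\psi(a_it_j)]$.

Suppose $p\ge1$. The Dirichlet heat kernel of $\frac12(\partial^2-p(p-1)/x^2)$ on $(0,\infty)$ is a constant multiple of $e^{-(x^2+y^2)/2T}\psi(xy/T)$. The potential $p(p-1)/x^2$ is convex. By Fact F.3(a)–(b), with endpoint $Tt$, the function $e^{-\|a\|^2/2T}A(a)$ is log-concave on $a_1>\dots>a_n>0$. Letting $T\to\infty$ shows that $A$ is log-concave.

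Suppose $p=0$, so that $\psi=\cosh$, and let $A_-=\det[\sinh(a_it_j)]$. Fact F.3(a) and (c) show in the same way that $A+A_-$ is log-concave. Changing the sign of $t_n$ in that heat kernel gives $A-A_-\ge0$. The case $p=1$ gives $A_-\ge0$. Thus $A$ lies between one half of a log-concave function and that function.

In both cases, $2N\varphi(\beta)=\ln A(2\beta s)-n(d-1)\ln\beta+\text{const}$. Hence
$$\varphi(\beta+h)+\varphi(\beta-h)-2\varphi(\beta)\le-\tfrac12\ln(1-h^2/\beta^2)+\frac{\ln2}{N}\le\frac{h^2}{\beta^2}+\frac1N.$$
Conclude using $\varphi(\beta-h)\ge\varphi(\beta)-h\varphi'(\beta)$. ∎

## C Derivations for SPIRE

Write $\rho^*=\max_t\rho(s,t,R)$. Both parts of Thm. 4.1 are proved with a constant multiple of $\epsilon$, which suffices.

### C.1 Proof of Thm. 4.1(a)

Since $\varphi(\beta)/\beta$ is nondecreasing and $R/B\le\epsilon$, restricting the infimum defining $\rho$ to $\beta\le B$ raises it by at most $\epsilon$. So for each $t$ there is $\beta\le B$ with
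$$R+\varphi_{s,t}(\beta)\le\beta(\rho^*+\epsilon).$$
Necessarily $\beta\ge R/2$.

Rescale a nonzero codeword to a matrix $\mathbf Y$ of norm $\sqrt N$, and take $t=\sigma(\mathbf Y)$. Lemma B.2 and Markov's inequality give
$$\Pr\big(\langle\mathbf W,\mathbf Y\rangle\ge N(\rho^*+2\epsilon)\big)\le e^{-NR-N(R\epsilon/2-o(1))}.$$
Take a union bound over the code. Outside an event of probability $e^{-NR\epsilon/4}$, every codeword has distortion at least $1-(\rho^*+2\epsilon)^2\ge D^*-8\epsilon$. ∎

### C.2 Progress of the Walk

Convexity of $u$ and the bound $v\ge u-\lambda N/2$ give
$$F(\mathbf Z)\le\beta\langle\mathbf W,\nabla u(\beta\mathbf W+\mathbf Z)\rangle+\lambda N/2\le(B+1)N.\tag{7}$$

**Lemma C.1 (One step).** *Let $X$ be the change in $F$ during one step from a non-terminal state. For large $d$,*
$$\mathbb Ee^{(1+\lambda)X}\ge1+\omega,\qquad\text{and}\qquad \mathbb Ee^{qX}\le e^{3q^2\alpha}\quad\text{for all }q\ge1.$$

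*Proof.* Let $\mathbf m=\nabla v(\mathbf Z)$ and $\mathbf g=\nabla u(\beta\mathbf W+\mathbf Z)-\mathbf m$. Since (3) fails, (7) gives $\beta\langle\mathbf W,\mathbf g\rangle>\lambda N/2$. Hence $\|\mathbf g\|\ge\eta\sqrt N$.

Write $X=\delta_u-\delta_v$, where $\delta_u,\delta_v$ are the increments of the two potentials. Let $\mathbb E_0$ refer to $\boldsymbol\xi=\sqrt{\alpha/N}\,\mathbf G$. The step (2) has density $e^{\delta_v}/\mathbb E_0e^{\delta_v}$ with respect to this Gaussian law. Jensen's inequality and (5) give $1\le\mathbb E_0e^{\delta_v}\le e^\alpha$ when $\lambda d\ge1$. By (5) again,
$$\mathbb Ee^X=\mathbb E_0e^{\delta_u}/\mathbb E_0e^{\delta_v}\ge1-\alpha/(2\lambda d).$$

Under the Gaussian law, the three events
$$\langle\mathbf g,\boldsymbol\xi\rangle\ge\eta\sqrt\alpha/2,\qquad\|\boldsymbol\xi\|^2\le10\alpha,\qquad\langle\mathbf m,\boldsymbol\xi\rangle\ge-1$$
have probabilities at least $0.3$, $0.9$ and $0.9$. Their intersection has probability at least $0.1$. On it, the density of the step is at least $e^{-1.1}$, and
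$$X\ge\langle\mathbf g,\boldsymbol\xi\rangle-\|\boldsymbol\xi\|^2/2\lambda\ge\eta\sqrt\alpha/4.$$
Thus $\mathbb EX_+^2\ge\eta^2\alpha/500$. Now use
$$e^{(1+\lambda)x}\ge1+(1+\lambda)(e^x-1)+\lambda x_+^2/2,$$
which follows from Bernoulli's inequality for $x<0$ and from differentiating twice for $x\ge0$. It yields
$$\mathbb Ee^{(1+\lambda)X}\ge1-\alpha/(\lambda d)+2\omega\ge1+\omega.$$

For the second claim, $\mathbb Ee^{qX}\le\mathbb E_0\exp(q\delta_u-(q-1)\langle\mathbf m,\boldsymbol\xi\rangle)$. The exponent is $2q\sqrt\alpha$-Lipschitz in $\mathbf G$. Its mean is at most $q\alpha$, because $\Delta u\le2N$. Apply Fact F.4(a). ∎

**Lemma C.2 (One trial).** *For large $b$ and $d$, a trial from any non-terminal state succeeds with probability at least $\frac12e^{-(1+\lambda)^2b}$.*

*Proof.* By Lemma C.1, $M_i=(1+\omega)^{-i}e^{(1+\lambda)\Gamma_i}$ is a submartingale up to the bounded time $\tau$. So $\mathbb EM_\tau\ge1$. There are three cases.

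- The trial fails. Then either $\Gamma_\tau<-1$, or $\tau=\tau_{\max}$ and $\Gamma_\tau<b$. In both situations $M_\tau\le e^{-1}$.
- It succeeds, and the last increment $X$ is at most $\lambda b$. Since $\Gamma_{\tau-1}<b$, one has $M_\tau\le e^{(1+\lambda)^2b}$.
- It succeeds, and $X>\lambda b$. Then $M_\tau\le e^{2b+2X}\le e^{-b}e^{qX}$, where $q=2+3/\lambda$.

Consequently,
$$1\le e^{-1}+e^{(1+\lambda)^2b}\Pr(\text{success})+\tau_{\max}e^{3q^2\alpha-b}.$$
The last term is below $0.1$ for large $b$, since $\tau_{\max}$ grows linearly in $b$. ∎

### C.3 Proof of Thm. 4.1(b)

**Message length**: Let $m$ be the least power of two that is at least $2e^{(1+\lambda)^2b}$. A round is encoded by a continuation flag, the time $\tau$, the remainder $j\bmod m$, and the quotient $j'=\lfloor j/m\rfloor$ in unary. One final flag ends the list, so these messages are prefix-free. A round costs at most
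$$(1+\lambda)^2b+\ln(16\tau_{\max})+(j'+1)$$
nats. By Lemma C.2, the conditional mean of $j'+1$ given the past is less than $2$.

Let $\mathbf Z$ be the final state and $\Gamma=F(\mathbf Z)-F(\mathbf 0)$. Since $F(\mathbf 0)=N\varphi(\beta)\ge0$, (7) gives $\Gamma\le(B+1)N$. Every round except the last raises $F$ by at least $b$, and the last lowers it by at most $1$. The number of rounds is therefore at most
$$(\Gamma+b+1)/b\le r_{\max}:=2(B+1)N/b.$$
With probability at least $0.9$, $\sum(j'+1)\le20r_{\max}$. The encoder aborts otherwise.

Let $N\ell$ be the length of the list in nats. For $b$ large and then $d$ large, the preceding bounds give $\ell\le\Gamma/N+3\lambda(B+1)+\lambda$. Put $c=\langle\mathbf W,\nabla v(\mathbf Z)\rangle/N$ and $\zeta=(3B+5)\lambda$. Since $\mathbf Z$ is terminal,
$$\beta c-\ell\ge\varphi(\beta)-\zeta.\tag{8}$$

**Separating length from error**: Since $\beta\varphi'-\varphi\le\beta$, line 2 gives $\beta\ge R/2$. Take $\lambda$ small enough that $h=\sqrt\zeta\le R/4$.

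The rotated $\mathbf W$ is uniform on $\mathcal O(s)$ and independent of the rest of the table. Each possible list $\mathsf M$ decodes to a matrix $\mathbf Y_{\mathsf M}\in\operatorname{conv}\mathcal O(t)$ that is independent of $\mathbf W$. For $\beta'=\beta\pm h$, Kraft's inequality and Lemma B.2 give
$$\mathbb E\sum_{\mathsf M}e^{\beta'\langle\mathbf W,\mathbf Y_{\mathsf M}\rangle-N\ell(\mathsf M)}\le e^{N(\varphi(\beta')+\zeta/2)}.$$
With probability at least $1-2e^{-\zeta N/2}$, the transmitted list therefore satisfies $\beta'c-\ell\le\varphi(\beta')+\zeta$ for both signs. Subtracting (8) and applying Lemma B.3,
$$|c-\varphi'(\beta)|\le(3+4/R^2)\sqrt\zeta.$$
For small $\lambda$, this bound, (8) and line 2 give
$$c\ge\varphi'(\beta)-\epsilon,\qquad \ell\le\beta c-\varphi(\beta)+\zeta\le(1-\epsilon/2)R.$$
The remaining budget covers the $O(\log N)$ bits needed for $t$ and $\hat c$.

**Distortion**: If $\beta<B$, equality holds in line 2, so $\varphi'(\beta)=((1-\epsilon)R+\varphi(\beta))/\beta\ge\rho(s,t,R)-\epsilon$. If $\beta=B$, then $\varphi'(B)\ge\varphi(B)/B\ge\rho(s,t,R)-\epsilon$.

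Line 1 gives $\rho(s,t,R)\ge\rho^*-2\epsilon$, and hence $c\ge\rho^*-4\epsilon$. Since $\|\nabla v\|^2\le N$, the distortion is at most
$$1-2\hat cc+\hat c^2\le1-c_+^2+\epsilon^2\le D^*+9\epsilon.$$

**All matrices at once**: First round the entries of $\mathbf W$ to multiples of $\epsilon$ and renormalize. This changes the distortion and $D^*$ by $O(\epsilon)$, and leaves $e^{O(N\log N)}$ possible inputs. The encoder tries all $N^2$ tables and sends the best message within budget, together with the index of its table. A given input fails with probability at most $4^{-N^2}$, so a union bound completes the proof. ∎

## D Derivations for $\mathbf Q+\mathbf{LR}$

Here $N=n^2$. Define
$$\mathcal T_\epsilon=\{\mathbf Z:\|\sigma(\mathbf Z)-s\|\le\epsilon n\},\qquad\mathcal E_D=\{\mathbf E:\|\mathbf{EH}^{1/2}\|^2\le DN\},$$
and let $\chi=\frac12\ln(2\pi e)-\mathrm{Sav}(\mu)$. Since $\det\mathbf H=1$, one has $N^{-1}\ln\operatorname{vol}\mathcal E_D\to\frac12\ln(2\pi eD)=\chi-R_0(D)$.

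### D.1 Proof of Thm. 4.2(i)

The first lemma is the microstate formula for free entropy [9], in the form needed here.

**Lemma D.1.** *For each $\epsilon>0$, $\liminf_nN^{-1}\ln\operatorname{vol}\mathcal T_\epsilon\ge\chi$. Moreover, $\lim_{\epsilon\to0}\limsup_nN^{-1}\ln\operatorname{vol}\mathcal T_\epsilon\le\chi$.*

*Proof.* Put $x=\sigma(\mathbf Z)/\sqrt n$ and $\bar s=s/\sqrt n$. The volume is $C_n\int\prod_{i<j}(x_i^2-x_j^2)\,dx$, over a domain of volume at most $e^{O(n)}$. The Laguerre–Selberg integral and Stirling's formula give $N^{-1}\ln C_n\to\frac14+\frac12\ln(2\pi e)$. By symmetry of $\mu$,
$$\tfrac12\iint\ln|x^2-y^2|\,d\mu\,d\mu=\iint\ln|x-y|\,d\mu\,d\mu.$$

For the upper bound, replace $\ln$ by $\max\{\ln,-M\}$. The resulting double integral is continuous in $W_2$. Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$.

For the lower bound, restrict to $x_i=\bar s_i+\epsilon(n-i+w_i)/n$ with $w_i\in[0,\frac12]$. This box has volume $e^{-o(N)}$. On it,
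$$|x_i\pm x_j|\ge\max\{|\bar s_i\pm\bar s_j|,\ \epsilon|i-j|/2n\}.$$
The logarithm of the second term is uniformly integrable over uniformly random pairs $i\ne j$. The quantile functions of $\bar s$ converge almost everywhere, so Fatou's lemma gives the claim. ∎

Take $\mathbf Z$ uniform on $\mathcal T_\epsilon$, and replace its singular values by $s$. The result $\mathbf W$ is uniform on $\mathcal O(s)$. If $\mathbf W\in\mathbf Y+\mathcal E_D$, then $\mathbf Z\in\mathbf Y+\mathcal E_{D'}$, where $\sqrt{D'}=\sqrt D+\epsilon\sqrt K$. Comparing volumes and letting $\epsilon\to0$ gives
$$\sup_{\mathbf Y}\Pr(\mathbf W\in\mathbf Y+\mathcal E_D)\le e^{-N(R_0(D)-o(1))}.\tag{9}$$
A union bound proves the lower bound in (i).

**Lemma D.2.** *Let $\mathbf Y_0$ have an invariant law, with $\|\sigma(\mathbf Y_0)-s\|/n\to0$ in probability. Put $\theta=\sqrt D$ and $\mathbf Y=\mathbf Y_0+\sqrt\theta\,\mathbf G$. For large $n$ and every $\mathbf W\in\mathcal O(s)$,*
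$$\Pr(\mathbf Y\in\mathbf W+\mathcal E_D)\ge e^{-N(R_0(D)+o_D(1))}.$$

*Proof.* Write $\mathbf Y_0=\mathbf U\operatorname{diag}(\sigma)\mathbf V^\top$ with independent Haar factors, and put $\mathbf W'=\mathbf U\operatorname{diag}(s)\mathbf V^\top$. Condition on a value of $\sigma$ with $\|\sigma-s\|^2\le KDN$. Such values have probability tending to one.

For $\mathbf E\in\mathcal E_D$, one has $\mathbf W+\mathbf E-\mathbf Y_0=(\mathbf W-\mathbf W')+\mathbf E'$ with $\|\mathbf E'\|^2\le4KDN$. Let $g_\theta$ be the density of $\sqrt\theta\,\mathbf G$, and put $\kappa=D^{1/4}$ and $\theta'=\theta/(1+\kappa)$. The inequality $\|\mathbf a+\mathbf b\|^2\le(1+\kappa)\|\mathbf a\|^2+(1+1/\kappa)\|\mathbf b\|^2$ gives
$$g_\theta(\mathbf W+\mathbf E-\mathbf Y_0)\ge e^{-No_D(1)}g_{\theta'}(\mathbf W-\mathbf W').$$
By invariance, $\mathbb Eg_{\theta'}(\mathbf W-\mathbf W')$ is the same for all $\mathbf W\in\mathcal O(s)$. Averaging over $\mathbf W$ shows that it equals $\int p^2$, where $p$ is the density of $\mathbf W'+\sqrt{\theta'/2}\,\mathbf G$.

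By Markov's inequality, $p$ gives mass at least $\frac12$ to $\mathcal T_{\sqrt\theta}$. Cauchy–Schwarz then gives $\int p^2\ge1/(4\operatorname{vol}\mathcal T_{\sqrt\theta})$. Integrate over $\mathbf E\in\mathcal E_D$ and apply Lemma D.1. ∎

For the upper bound in (i), take $\mathbf Y_0$ uniform on $\mathcal O(s)$, and use $\lceil e^{N(R_0(D)+o_D(1))}\rceil$ independent copies of $\mathbf Y$ as codewords. Each $\mathbf W$ is covered with probability at least $1-1/e$, so some realization covers half the orbit. ∎

### D.2 Proof of Thm. 4.2(iii)

Let $\mathrm{ID}$ be the set of freely infinitely divisible laws, and let $d_L$ be the Lévy metric.

**Lemma D.3.** *Let $\mathbf Y$ be given by (4), with independent standard Gaussian components and $\sum c_i^2\le2$.*

*(a) Along any sequence of such matrices with $n\to\infty$, some subsequence of $\mu_{\mathbf Y}$ converges in probability to a deterministic law. Every such limit lies in $\mathrm{ID}$.*

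*(b) For each $\epsilon>0$ there is $\gamma>0$ such that $\Pr(d_L(\mu_{\mathbf Y},\mathrm{ID})>\epsilon)\le e^{-\gamma N}$ for large $n$, uniformly in the rank and the scales.*

*Proof.* **Coupling**: Condition the components on an event of probability at least $e^{-\gamma N}$, where $\gamma\le1$. By Fact F.4(b), they can be coupled with unconditioned components $\mathbf Q',\mathbf L',\mathbf R'$ so that the differences $\mathbf E_Q,\mathbf E_L,\mathbf E_R$ have total expected squared norm at most $2\gamma N$.

For $\kappa\ge1$, delete from both matrices the rank-one terms with $c_i>\kappa/\sqrt n$. There are at most $2n/\kappa^2$ of them, so by interlacing each law moves by $O(\kappa^{-2})$. Let $\mathbf C$ be the diagonal matrix of the remaining scales $c_i$, $i\ge1$. The two truncated matrices differ by
$$c_0\mathbf E_Q+\mathbf E_L\mathbf C\mathbf R'+\mathbf L'\mathbf C\mathbf E_R+\mathbf E_L\mathbf C\mathbf E_R.$$
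The operator norms of $\mathbf{CR}'$ and $\mathbf L'\mathbf C$ have second moments $O(\kappa^2)$, by Fact F.4(c). Hence the first three terms have expected nuclear norm $O(\kappa\sqrt\gamma\,n^{3/2})$. The last has nuclear norm at most $\kappa n^{-1/2}\|\mathbf E_L\|\|\mathbf E_R\|$, whose mean is at most $\kappa\gamma n^{3/2}$.

By Mirsky's inequality, the two truncated laws are at expected $W_1$ distance $O(\kappa\sqrt\gamma)$. Taking $\kappa=\gamma^{-1/4}$ gives
$$\mathbb E\,d_L(\mu_{\mathbf Y},\mu_{\mathbf Y'})\le\delta(\gamma),\tag{10}$$
for a universal function $\delta$ with $\delta(\gamma)\to0$ as $\gamma\to0$.

**Part (a)**: The random laws $\mu_{\mathbf Y}$ are tight, since their expected second moments are at most $2$. Suppose a distributional limit had two distinct points in its support. Small neighborhoods of these points would define two events with probabilities bounded below. Applying (10) to each, with $\gamma\to0$, would force the neighborhoods to be at distance zero. So every distributional limit is a deterministic law $\nu$.

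Fix $m$, sort $c_1\ge c_2\ge\cdots$, and delete the first $m\lceil\sqrt n\rceil$ rank-one terms. Group the remaining scales into consecutive $m$-tuples, padding with zeros, and lower each scale to the minimum of its tuple. By telescoping, the squared changes sum to at most $2/\sqrt n$. Neither operation affects $\nu$.

Write $c_0\mathbf Q$ as a sum of $m$ independent Gaussian matrices of equal variance. The modified $\mathbf Y$ is then a sum of $m$ i.i.d. invariant matrices of the form (4). Along a further subsequence, their laws converge to some $\nu_m$. Fact F.5(a) gives $\nu=\nu_m^{\boxplus m}$. Since $m$ is arbitrary, $\nu\in\mathrm{ID}$.

**Part (b)**: By (a), $\mathbb E\,d_L(\mu_{\mathbf Y'},\mathrm{ID})\to0$ uniformly in the rank and scales. If the event in (b) had probability greater than $e^{-\gamma N}$, then (10) would give $\epsilon\le\delta(\gamma)+o(1)$. This fails for small $\gamma$. ∎

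Now suppose $\mu\notin\mathrm{ID}$. Since $\mathrm{ID}$ is closed, $\epsilon=d_L(\mu,\mathrm{ID})/2$ is positive. If $\mathbf Y\in\mathbf W+\mathcal E_D$, then $W_2(\mu_{\mathbf Y},\mu_{\mathbf W})\le\sqrt{KD}$. For small $D$ and large $n$, this forces $d_L(\mu_{\mathbf Y},\mathrm{ID})>\epsilon$.

By Lemma D.3(b) and (9), each candidate (4) therefore succeeds with probability at most $e^{-N(R_0(D)+\gamma-o(1))}$. Counting all bit allocations, there are at most
$$e^{NR}(1+NR/\ln2)^{2k+1}=e^{N(R+o(1))}$$
candidates. A union bound proves (iii). ∎

### D.3 Proof of Thm. 4.2(ii)

**Choosing the scales**: Write $\mu=\mu_M^{\boxplus M}$, where $\mu_M$ is symmetric with variance $1/M$. Form $M^2$ independent groups of $\lfloor n/M\rfloor$ Gaussian rank-one terms. In each group, let the numbers $\sqrt n\,c_i$ be the quantiles of $|x|$ under $\mu_M$ at the left endpoints of an equal partition of $[0,1]$. Then $\sum c_i^2\le1$. Let $\mathbf Y_0$ be the sum of all groups.

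The thin Gaussian factors of a group have singular values $\sqrt n(1+O(M^{-1/2}))$, with probability tending to one. The group therefore has normalized singular values $\sqrt n\,c_i(1+O(M^{-1/2}))$, together with zeros. If $\nu_M$ is any subsequential limit of its law, the measures
$$M^2\frac{x^2}{1+x^2}\,\nu_M(dx)\qquad\text{and}\qquad M\frac{x^2}{1+x^2}\,\mu_M(dx)$$
have the same weak limit as $M\to\infty$. Fact F.5(c) gives $\nu_M^{\boxplus M^2}\to\mu$.

Let $M\le\ln n$ grow sufficiently slowly with $n$. By Fact F.5(a), $\mu_{\mathbf Y_0}\to\mu$ weakly in probability. Its expected second moment is at most that of $\mu$, so the convergence also holds in $W_2$. Lemma D.2 now applies, with $c_0=\sqrt\theta\le1$. For each $\mathbf W$, the set $A$ of successful component tuples has Gaussian probability $p\ge e^{-N(R_0(D)+o_D(1))}$.

**Allocating the bits**: Let $m=2k+1$ and $A_m=A$. Given a set $A_i$ of prefixes of length $i$, with probability $p_i$, construct $A_{i-1}$ as follows.

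1. Discard the prefixes of length $i-1$ whose probability of extending into $A_i$ is below $p_i/2$. They account for at most half of $p_i$.
2. Classify the others by the dyadic interval containing their extension probability.
3. Let $A_{i-1}$ be the class contributing most to $p_i$, and let $[2^{-b_i},2^{1-b_i})$ be its interval.

As long as there are at most $N^2$ classes,
$$p_{i-1}\ge2^{b_i}p_i/(4N^2).$$
Inductively $p_i\ge p(4N^2)^{-m}$, which confirms the bound on the number of classes for large $n$. Since $p_0=1$, it follows that $\prod_i2^{b_i}\le(4N^2)^m/p$.

Give component $i$ a budget of $b_i+\lceil\log_2N\rceil$ bits. Its list extends a given prefix in $A_{i-1}$ into $A_i$, except with probability $e^{-N}$. The encoder therefore succeeds with probability at least $1-me^{-N}$, using $\ln(1/p)+o(N)$ nats. ∎

## E Computational Complexity of SPIRE

**The net**: Fix a small $\kappa>0$. Split the indices into consecutive blocks, where the block starting at $i$ has length $\max\{1,\lfloor\kappa i\rfloor\}$. Lower each $t_i$ to the last entry of its block. The squared error is at most $\kappa\sum_ii(t_i^2-t_{i+1}^2)=\kappa N$, where $t_{n+1}=0$.

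Next, set entries below $\kappa\sqrt d$ to zero, round the rest down to powers of $1+\kappa$, and renormalize. There are $O(\kappa^{-1}\ln(2n/\kappa))$ blocks and levels. Monotonicity leaves at most $2^{\#\text{blocks}+\#\text{levels}}=(2n)^{O_\kappa(1)}$ outcomes. They form an $O(\sqrt{\kappa N})$-net.

**Sampling**: The step (2) is sampled by rejection from a Gaussian proposal, using
$$\delta_v\le\langle\nabla v,\boldsymbol\xi\rangle+\|\boldsymbol\xi\|^2/2\lambda.$$
The acceptance probability is at least $1/\mathbb E_0e^{\langle\nabla v,\boldsymbol\xi\rangle+\|\boldsymbol\xi\|^2/2\lambda}$, which is bounded below by a constant. So $N^2$ proposals per step suffice, except with negligible probability. The encoder simulates at most $20mr_{\max}\tau_{\max}=O(N)$ steps.

**Evaluating the potentials**: Since $\ln J$ is Lipschitz, coinciding arguments can be separated by an exponentially small perturbation. Truncating the series and evaluating the determinant then gives $u$ to $P$ bits in time polynomial in $N$ and $P$. The ellipsoid method gives $v$ and $\nabla v$ to the same accuracy. Lines 1 and 2 of Alg. 1 require only one-dimensional searches over $[R/2,B]$.

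Taking $P=N^2$ changes the sampling laws, thresholds and outputs by exponentially small amounts, which the estimates of App. C absorb.

## F Auxiliary Results

**Fact F.1** [22–24]. The function $J$ is the Dunkl–Bessel function of type $B_n$, with multiplicity $d-n$ on the roots $\pm e_i$ and $1$ on the roots $\pm e_i\pm e_j$. It is symmetric in $(a,t)$, is invariant under signed permutations, and satisfies $(\Delta+2\mathcal A)J=\|t\|^2J$ in $a$. Moreover, $J(a,t)=\int e^{\langle a,y\rangle}d\pi_t(y)$ for a probability measure $\pi_t$ on the convex hull of the signed permutations of $t$.

**Fact F.2** [25, 26]. If $f$ is smooth, convex and invariant under signed permutations, then $f\circ\sigma$ is smooth and convex. The SVD has Jacobian proportional to $\prod_ia_i^{d-n}\prod_{i<j}(a_i^2-a_j^2)$, so the Laplacian of $f\circ\sigma$ is $\Delta f+\mathcal Af$. Mirsky's inequality states that $\sigma$ is $1$-Lipschitz from the Frobenius norm to $\ell_2$, and from the nuclear norm to $\ell_1$.

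**Fact F.3.**

(a) The Dirichlet heat kernel of a convex domain with a nonnegative convex potential is log-concave [27].

(b) If $p_T$ is the kernel of a possibly killed one-dimensional diffusion, then $\det[p_T(a_i,y_j)]$ is the kernel of $n$ independent copies killed on collision [28].

(c) The Dirichlet heat kernel of $\{a_1>\dots>a_{n-1}>|a_n|\}$ is proportional to $e^{-(\|a\|^2+\|y\|^2)/2T}\big(\det[\cosh(a_iy_j/T)]+\det[\sinh(a_iy_j/T)]\big)$ [29].

**Fact F.4.**

(a) If $g$ is $L$-Lipschitz, then $\mathbb Ee^{g(\mathbf G)}\le e^{\mathbb Eg(\mathbf G)+L^2/2}$.

(b) A standard Gaussian vector conditioned on an event of probability $p$ can be coupled with an unconditioned one at mean squared distance at most $2\ln(1/p)$ [30].

(c) If $\mathbf G$ has $n$ columns, then $\mathbb E\|\mathbf{CG}\|_{\rm op}^2=O(\|\mathbf C\|^2+n\|\mathbf C\|_{\rm op}^2)$.

**Fact F.5.**

(a) If independent square matrices with invariant laws have symmetrized singular value laws converging in probability to $\nu$ and $\nu'$, then that of their sum converges in probability to $\nu\boxplus\nu'$ [31].

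(b) The set $\mathrm{ID}$ is weakly closed, and free convolution roots are unique.

(c) For symmetric laws $\nu_j$ and integers $m_j\to\infty$, the powers $\nu_j^{\boxplus m_j}$ converge weakly if and only if the finite measures $m_j\frac{x^2}{1+x^2}\nu_j(dx)$ do. Each limit determines the other [32].

(d) Let $\mu\in\mathrm{ID}$ be centered with variance one, and put $F_\mu(z)=1/\int(z-x)^{-1}d\mu(x)$. Then $z=F_\mu(z)+\int(F_\mu(z)-x)^{-1}d\pi(x)$ on the upper half-plane, for some probability measure $\pi$ [33].

## G Limitations and Further Discussions

SPIRE shows that the limit is attainable in polynomial time, but its constants are very large and the size of its net has an exponent that depends on $\epsilon$. It reconstructs a dense matrix and is not a format for fast inference. With a calibration Hessian, Thm. 4.1(b) requires the decoder to know $\mathbf H$, while Thm. 4.1(a) holds regardless.

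Thm. 4.2 concerns square matrices, well-conditioned Hessians and small distortion. Its negative part applies to components drawn from independent Gaussian lists. It does not exclude a backbone codebook that is itself adapted to the spectrum, as the code of Thm. 4.1 is. The exact gap $\gamma$, and the optimal finite-rate error when the decoder does not know $\mathbf H$, remain open.
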